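\documentclass[reqno,11pt]{article}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{$\mathcal{P}$.\arabic{assumption}}
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\Pol}{\mathcal{T}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}

\begin{document}

\title{The Information in the Fourier Phases of Spatial Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
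\maketitle

\begin{abstract}
We ask how much information about the spectral density of a stationary Gaussian random field is lost when the phases of its Fourier coefficients are discarded. Consider a rectangular lattice in $\Z^D$, $D\ge2$, with $n$ points and shortest side $m$, and spectral densities of H\"older smoothness $s$. The periodogram at the Fourier frequencies is shown to be asymptotically sufficient if and only if $n^{(D+1)/(2s+D)}/m\to0$, which on a cube means $s>D^2/2$. Under mild restrictions this ratio is the exact order of the lost information, whether it vanishes or diverges. On a cube, padding the data with a negligible proportion of zeros is shown to restore sufficiency for all $s>D(D-1)/2$.
\end{abstract}

\section{Introduction}

Images, climate grids and other lattice data are often analysed through their Fourier coefficients. Each coefficient has a modulus and a phase, and most procedures keep only the squared moduli, which form the periodogram. This is so for the Whittle likelihood \cite{Wh} in its usual discrete form, for smoothed periodogram estimators, and for surrogate data methods, which replace the observed phases by random ones \cite{Th}. The usual justification is that the coefficients behave like independent circular normal variables, whose phases say nothing about the spectral density. For any fixed number of coefficients of a field on $\Z^2$, Ng and Yau \cite{NY} establish this behaviour under weak conditions. They also single out the coefficients that carry the information on the covariance structure, and they estimate the spectral density from the moduli of these coefficients alone. This leads to our question: how much of that information is in the phases?

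For Gaussian time series the independence approximation is very accurate. The exact law and the Whittle law are contiguous \cite{CGR}, and the two experiments are asymptotically equivalent over Sobolev classes of smoothness above $1/2$ \cite{GNZ}. In space the boundary is larger, and it produces the bias found by Guyon \cite{Gu}. Work on this edge effect has aimed at removing the bias, by tapering \cite{DK}, by periodic embedding \cite{Gi}, or by fitting the exact mean of the periodogram \cite{GSOS}. The last method gives root-$n$ consistent parametric estimators from the raw periodogram, which may suggest that the edge distorts the information without destroying it. We know of no earlier result that measures the information lost by the spatial periodogram in a nonparametric model.

In this paper we find the exact order of the loss, and with it a necessary and sufficient condition for asymptotic sufficiency. On a square the critical smoothness is $s=2$. Above it, phases can be simulated from the periodogram so that the resulting field is indistinguishable from real data. Below it, every such scheme is detected with probability tending to one for some spectral density, and the posterior distributions with and without the phases can be asymptotically singular. In three dimensions the critical smoothness is $9/2$.

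The upper bound needs a pilot estimator computed from the very periodogram on which we condition, so the sample cannot be split. We draw the pilot from a tempered Gibbs distribution, a standard device in minimum complexity estimation \cite{Zh}. Randomizing a pilot to avoid sample splitting is an idea of Butucea, Meister and Rohde \cite{BMR}, who add enough noise to make it nearly independent of the data. Our pilot keeps the optimal rate, and we use instead that the data are strongly log-concave conditionally on it. For the lower bound we treat the phases, given the moduli, as a weakly interacting spin system, and we apply an inequality of Haussler and Opper \cite{HO}.

Section \ref{sec:setting} fixes the notation and defines the measures of information loss, and Section \ref{sec:assp} lists the assumptions. The results for the periodogram are in Section \ref{sec:main}, and those for padded periodograms are in Section \ref{sec:pad}. Section \ref{sec:proofs} contains all proofs.

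\section{Setting and Preliminary}\label{sec:setting}

Let $T=\prod_{i=1}^D\{1,\dots,d_i\}$, $n=|T|$ and $m=\min_i d_i$. Integrals over $[0,2\pi]^D$, and the norm $\|h\|_2$, refer to Lebesgue measure normalized to have mass one. Put $\gamma_h(k)=\int h(\lambda)e^{\ii k'\lambda}d\lambda$. Let $\Pol_\ell$ be the space of real even trigonometric polynomials of degree less than $\ell$ in each variable. For a matrix, $\|A\|$ is the operator norm and $\|A\|_F$ is the Frobenius norm. For probability measures, $\KL(P,Q)=\int\log(dP/dQ)\,dP$, $\TV(P,Q)=\sup_B|P(B)-Q(B)|$, and $\rho(P,Q)=\int\sqrt{dP\,dQ}$ is the Hellinger affinity. Recall that $1-\TV\le\rho$.

We observe $V=(V(t))_{t\in T}$ from a stationary field with autocovariances $\gamma_f(k)$. With our normalization, the spectral density $f$ is $(2\pi)^D$ times the usual one. The law of $V$ is denoted by $P_f$, and $f$ ranges over a class $\F$.

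\subsection{Moduli and Phases of the Fourier Coefficients}

For $j\in T$ let $\lambda_j=(2\pi j_i/d_i)_{i\le D}$, and define
\[
x(j)+\ii y(j)=n^{-1/2}\sum_{t\in T}V(t)e^{-\ii\lambda_j't},\qquad I(j)=x^2(j)+y^2(j).
\]
The \emph{periodogram} is $I=(I(j))_{j\in T}$. The mean will be known, so we keep the ordinate at frequency zero.

As in \cite{NY}, we remove the redundancy caused by symmetry. Read the indices modulo $(d_1,\dots,d_D)$. Let $M=\{j:j\equiv-j\}$, so that $|M|\le2^D$, and let $N$ contain one element of each remaining pair $\{j,-j\}$. Write
\[
z_j=\sqrt2\,(x(j),y(j))'=r_ju_j,\quad u_j=(\cos\phi_j,\sin\phi_j)'\quad(j\in N),
\qquad z_j=x(j)=\sigma_jr_j\quad(j\in M),
\]
where $r_j\ge0$ and $\sigma_j=\pm1$. The $z_j$ are the coordinates of $V$ in an orthonormal basis of $\R^T$, which we call the \emph{real Fourier basis}. Its vectors have entries bounded by $\sqrt{2/n}$. To observe $I$ is to observe the moduli $r_j$ and discard the phases $\phi_j$ and the signs $\sigma_j$.

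\subsection{Measures of Information Loss}

Let $S$ be a statistic. For a finitely supported prior $\pi$ on $\F$, we compare the posterior given $V$ with the exact posterior given $S$:
\[
\mathcal J_T(S)=\sup_\pi\E\,\KL\big(\pi(\cdot\,|V),\pi(\cdot\,|S)\big),\qquad
\beta_T(S)=\sup_\pi\E\,\TV\big(\pi(\cdot\,|V),\pi(\cdot\,|S)\big).
\]
Thus $\mathcal J_T(I)$ is the largest possible mutual information between $f$ and the phases (with the signs), given the moduli. We also ask how well the discarded data can be simulated by a Markov kernel $\mathcal K$ that does not depend on $f$:
\[
\mathcal R_T(S)=\inf_{\mathcal K}\sup_{f\in\F}\E_f\,\KL\big(P_f(\cdot\,|S),\mathcal K(\cdot\,|S)\big),\qquad
\eta_T(S)=\inf_{\mathcal K}\sup_{f\in\F}\E_f\,\TV\big(P_f(\cdot\,|S),\mathcal K(\cdot\,|S)\big).
\]
If $\mathcal K$ attaches new phases and signs to the observed moduli, the expectation in $\eta_T(I)$ is the total variation distance between the laws of the real and the surrogate field. Up to a constant factor, $\eta_T$ is the insufficiency of Le Cam \cite{LC}. We call $S$ \emph{asymptotically sufficient} if $\eta_T(S)\to0$.

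Let $\bar P=\sum_f\pi(f)P_f$. By Bayes' formula, for $\Delta=\KL$ and for $\Delta=\TV$,
\begin{equation}\label{bayes}
\E\,\Delta\big(\pi(\cdot\,|V),\pi(\cdot\,|S)\big)=\E\,\Delta\big(P_f(\cdot\,|S),\bar P(\cdot\,|S)\big).
\end{equation}
When $\Delta=\KL$, the kernel $\bar P(\cdot\,|S)$ minimizes the right side. Together with Pinsker's inequality this gives
\begin{equation}\label{order}
\mathcal J_T(S)\le\mathcal R_T(S),\qquad \max\{\beta_T(S),\eta_T(S)\}\le\sqrt{\mathcal R_T(S)/2}.
\end{equation}

\section{Assumptions}\label{sec:assp}

We need one assumption on the lattice and two on the field.

\begin{assumption}\label{a1}
The dimension $D\ge2$ is fixed and $m\to\infty$.
\end{assumption}

\begin{assumption}\label{a2}
The field is real, stationary and Gaussian, with mean zero.
\end{assumption}

\begin{assumption}\label{a3}
For fixed $s>0$ and $R\ge2$, the class $\F$ consists of all even continuous periodic functions $f$ such that $R^{-1}\le f\le R$ and
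\[
\min_{p\in\Pol_\ell}\|f-p\|_\infty\le R\,\ell^{-s}\qquad\text{for all integers }\ell\ge1 .
\]
\end{assumption}

Assumption \ref{a1} leaves the shape of the rectangle free. By the theorems of Jackson and Bernstein, Assumption \ref{a3} describes a H\"older ball of order $s$ (a Zygmund ball if $s$ is an integer), up to a change of radius. Our lower bounds remain valid for any larger model, Gaussian or not.

From now on, $c$ and $C$ are positive constants that depend only on $D$, $s$ and $R$ and may change between occurrences. Inequalities are asserted for all sufficiently large $m$.

\section{Asymptotic Information in the Phases}\label{sec:main}

Define
\[
L=n^{1/(2s+D)},\qquad \kappa_T=\frac{L^{D+1}}{m}.
\]
Here $L$ is the usual optimal width of a lag window, and $nL^{-2s}=L^D$. The first theorem identifies $\kappa_T$ as the amount of information in the phases.

\begin{thm}\label{thm1}
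Suppose that Assumptions \ref{a1}--\ref{a3} hold with $s>1/2$, and that $m\ge L$. Then
\[
c\,\kappa_T\le\mathcal J_T(I)\le\mathcal R_T(I)\le C\,\kappa_T .
\]
\end{thm}

The condition $m\ge L$ says that the lag window fits into the lattice, and it always holds on a cube. The next theorem needs neither this condition nor $s>1/2$.

\begin{thm}\label{thm2}
Suppose that Assumptions \ref{a1}--\ref{a3} hold.
\begin{itemize}
\item[(a)] Each of $\mathcal J_T(I)$, $\mathcal R_T(I)$, $\beta_T(I)$ and $\eta_T(I)$ tends to zero if and only if $\kappa_T\to0$.
\item[(b)] If $\kappa_T\to\infty$, then $\beta_T(I)\to1$ and $\eta_T(I)\to1$.
\end{itemize}
\end{thm}

We illustrate the criterion on three kinds of lattice.

\begin{example}[Squares]\label{ex:square}
On a $d\times d$ lattice, $\kappa_T=d^{(2-s)/(s+1)}$. The periodogram is asymptotically sufficient if and only if $s>2$. For $s=1$, the information in the phases is of order $\sqrt d$.
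\end{example}

\begin{example}[Elongated Rectangles]
Let $D=2$ and let $m$ be of exact order $n^\xi$ with $0<\xi\le1/2$, as allowed by Assumption $\mathcal P$.1 of \cite{NY}. The periodogram is asymptotically sufficient if and only if $s>3/(2\xi)-1$. Hence no finite smoothness is enough for all such lattices.
\end{example}

\begin{example}[Cubes]
If $d_1=\dots=d_D$, the periodogram is asymptotically sufficient if and only if $s>D^2/2$.
\end{example}

\begin{rem}\label{rem:why}
The order $\kappa_T$ has a simple informal explanation. The periodogram is equivalent to the circular sample autocovariances. At a typical lag of size $L$, a fraction of order $L/m$ of the products in a circular autocovariance pair points near opposite edges. These products are almost pure noise, and the phases are needed to subtract them. About $L^D$ lags matter, and each loses about $L/m$ nats.
\end{rem}

\begin{rem}
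The edge already shows in the first moments. For $f(\lambda)=1+\frac12\cos\lambda_1$ we have $\E I(j)-f(\lambda_j)=-\cos(2\pi j_1/d_1)/(2d_1)$. In particular the rate $O(|T|^{-1})$ stated in Theorem 4.3(b) of \cite{NY} cannot hold in general. We do not use that statement.
\end{rem}

\begin{rem}
Asymptotic sufficiency implies that observing $I$ and observing $V$ are asymptotically equivalent experiments. It is a stronger property in general, because the simulated field must keep the observed periodogram; see \cite{LC}. Our negative results concern sufficiency and make no claim about Le Cam's deficiency.
\end{rem}

\section{Asymptotic Results for Padded Periodograms}\label{sec:pad}

Remark \ref{rem:why} suggests separating opposite edges by a strip of zeros. For an integer $w\ge1$, let $I_w$ consist of the values of
\[
I(\lambda)=n^{-1}\Big|\sum_{t\in T}V(t)e^{-\ii\lambda't}\Big|^2
\]
at the frequencies $(2\pi j_i/(d_i+w))_{i\le D}$, $j\in\Z^D$. Let $\Gamma_w$ consist of the ordinary sample autocovariances $n^{-1}\sum_{t,t+k\in T}V(t)V(t+k)$ with $\max_i|k_i|\le w$.

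\begin{thm}\label{thm3}
Suppose that Assumptions \ref{a1}--\ref{a3} hold with $s>1/2$, and that $m\ge L$ and $w\ge L$. Then, for $S=I_w$ and for $S=\Gamma_w$,
\[
\mathcal R_T(S)\le C\Big(\frac{\kappa_T}{L}+n\,w^{-2s}\Big).
\]
\end{thm}

\begin{example}[Cubes]
Let $d_1=\dots=d_D=d$ and $s>D(D-1)/2$. Take $w=\lceil d^{\,b}\rceil$ with $D/(2s)<b<1$. Then $I_w$ has only $(1+o(1))n$ ordinates and is asymptotically sufficient. In particular, on a square with $1<s<2$,
\[
\eta_T(I)\to1,\qquad\text{whereas}\qquad\eta_T(I_w)\to0\quad\text{and}\quad\eta_T(\Gamma_w)\to0 .
\]
Smoothed periodogram estimators are computed from $I$ and lag-window estimators from $\Gamma_w$. The two families of estimators are often treated as interchangeable, but in this range only the second starts from an asymptotically sufficient statistic.
\end{example}

\begin{rem}
We do not know whether Theorem \ref{thm3} is sharp when $w=o(m)$. It is not sharp for $w\ge\max_id_i-1$. In that case $I_w$ determines the function $I(\lambda)$, and by the uniqueness theorem for multidimensional phase retrieval \cite{Ha} it determines almost every $V$ up to sign and central reflection. Both operations preserve every $P_f$, so $I_w$ is then exactly sufficient.
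\end{rem}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Theorem \ref{thm1} with lemmas}

We first compare the covariance matrix with its circulant version. We then treat the upper and the lower bound in turn.

\subsubsection{Toeplitz and circulant matrices}

For a real even continuous function $h$, define real symmetric matrices indexed by $t,\tilde t\in T$:
\[
(\Sigma_h)_{t,\tilde t}=\gamma_h(t-\tilde t),\qquad
(C_h)_{t,\tilde t}=\frac1n\sum_{j\in T}h(\lambda_j)e^{\ii\lambda_j'(t-\tilde t)},\qquad E_h=C_h-\Sigma_h .
\]
Thus $P_f$ is the centred normal law with covariance $\Sigma_f$. The eigenvalues of $\Sigma_h$ and $C_h$ lie in $[\min h,\max h]$. The matrix $C_h$ is diagonal in the real Fourier basis, and $V'C_hV=\sum_jh(\lambda_j)I(j)$. With $\omega_k=\prod_i(1-|k_i|/d_i)_+$, we have $\|\Sigma_h\|_F^2=n\sum_k\omega_k\gamma_h(k)^2$.

\begin{lem}\label{lem:edge}
Let $p\in\Pol_\ell$.
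\begin{itemize}
\item[(a)] For every $h$, $\|E_pC_h\|_F\le C(\ell/m)^{1/2}\|p\|_\infty\|C_h\|_F$. The entries of $E_p$ in the real Fourier basis are bounded by $C(\ell/m)\|p\|_\infty$.
\item[(b)] If $\ell\le m/2$, then $\|C_p\|_F^2=n\|p\|_2^2$, $\|E_p\|_F^2=n\sum_k(1-\omega_k)\gamma_p(k)^2$, and $\tr(E_p\Sigma_{\tilde p})=0$ for all $\tilde p\in\Pol_\ell$.
\end{itemize}
\end{lem}

\begin{proof}
The entry $(C_p)_{t,\tilde t}$ is the sum of $\gamma_p(k)$ over $k\equiv t-\tilde t$. The entry $(E_p)_{t,\tilde t}$ is the same sum restricted to $t-k\notin T$. So row $t$ of $E_p$ vanishes unless $t$ is within distance $\ell$ of the complement of $T$. By symmetry $E_p=\Pi E_p\Pi$, where $\Pi$ is a coordinate projection of rank at most $2D\ell n/m$. All rows of $C_h$ have the same length, so $\|\Pi C_h\|_F^2\le(2D\ell/m)\|C_h\|_F^2$. Every vector $e$ of the real Fourier basis satisfies $|\Pi e|^2\le4D\ell/m$. Since $\|E_p\|\le2\|p\|_\infty$, part (a) follows.

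In (b), distinct lags $k$ with $\max_i|k_i|<\ell$ are incongruent. Each occupies $n$ entries of $C_p$, of which $n(1-\omega_k)$ belong to $E_p$. This gives the two norms. A nonzero entry of $E_p$ has $\max_i|t_i-\tilde t_i|>m-\ell\ge\ell$, and $\Sigma_{\tilde p}$ vanishes there.
\end{proof}

For $f,g\in\F$ put
\[
B_f=\Sigma_f^{-1}-C_f^{-1}=\Sigma_f^{-1}E_fC_f^{-1},\qquad A_{f,g}=B_g-B_f .
\]
Let $h=f-g$. Then $A_{f,g}=\Sigma_f^{-1}\Sigma_h\Sigma_g^{-1}-C_f^{-1}C_hC_g^{-1}$. Hence $\|A_{f,g}\|\le2R^2\|h\|_\infty$, and
\begin{equation}\label{Aid}
A_{f,g}=-\Sigma_f^{-1}E_h\Sigma_g^{-1}+B_fC_h\Sigma_g^{-1}+C_f^{-1}C_hB_g .
\end{equation}

Taking differences of best approximations, we can write each $f\in\F$ as
\begin{equation}\label{dyadic}
f=\sum_{i\ge0}f_i,\qquad f_i\in\Pol_{2^i},\qquad\|f_i\|_\infty\le C2^{-is}.
\end{equation}
Let $\ell_0=2^{i_0}\in(L/4,L/2]$ and $p_f=\sum_{i\le i_0}f_i\in\Pol_{\ell_0}$. Then $\|f-p_f\|_\infty\le R\ell_0^{-s}$ and $\|p_f\|_\infty\le2R$.

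\begin{lem}\label{lem:A}
If $s>1/2$ and $m\ge L$, then $\|A_{f,g}\|_F^2\le C(L/m)\,n\|f-g\|_2^2+C\kappa_T$ for all $f,g\in\F$.
\end{lem}

\begin{proof}
Put $h=f-g$, $p=p_f-p_g$ and $\delta=\|h\|_2+L^{-s}$. We have $\ell_0\le m/2$, and $1-\omega_k\le D\ell_0/m$ at the lags of $p$. Apply Lemma \ref{lem:edge}(b) to $p$, and Lemma \ref{lem:edge}(a), with $C_1=\Id$ as the circulant factor, to the remaining terms of \eqref{dyadic}. As $s>1/2$,
\[
\|E_h\|_F\le C(nL/m)^{1/2}\|p\|_2+C\sum_{i>i_0}(n2^i/m)^{1/2}2^{-is}\le C(nL/m)^{1/2}\delta .
\]
Next, $\|C_h\|_F\le\|C_p\|_F+\sqrt n\|h-p\|_\infty\le C\sqrt n\,\delta$. Circulant matrices commute, so $B_fC_h=\Sigma_f^{-1}E_fC_hC_f^{-1}$. Lemma \ref{lem:edge}(a) gives
\[
\|B_fC_h\|_F\le C\sum_{i\ge0}(2^i/m)^{1/2}2^{-is}\|C_h\|_F\le C(n/m)^{1/2}\delta .
\]
The same bound holds for $C_hB_g=(B_gC_h)'$. Now use \eqref{Aid} and $nL^{1-2s}/m=\kappa_T$.
\end{proof}

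\subsubsection{Simulating the discarded data}

Given a statistic $S$, call a symmetric matrix $Q$ \emph{visible} if $v'Qv$ is a measurable function of $S(v)$. In the next two lemmas we assume that $m\ge L$ and that
\begin{equation}\label{visible}
\text{either $C_p$ is visible for all $p\in\Pol_{\ell_0}$, or $\Sigma_p$ is visible for all $p\in\Pol_{\ell_0}$.}
\end{equation}

\begin{lem}\label{lem:pilot}
There are a finite set $\mathcal N\subset\F$ and probabilities $q(g|v)$, $g\in\mathcal N$, with the following properties. They are positive, smooth and even in $v\in\R^T$, they depend on $v$ only through $S(v)$, and
\begin{equation}\label{semiconvex}
-\nabla_v^2\log q(g|v)\succeq-\frac1{4R}\Id\qquad\text{for all $g$ and $v$.}
\end{equation}
Moreover, if $V\sim P_f$ with $f\in\F$, and $\hat f$ is drawn from $q(\cdot\,|V)$, then
\begin{equation}\label{tail}
\PP\big(n\|\hat f-f\|_2^2\ge x\big)\le\exp(CL^D-cx)\qquad\text{for all }x>0 .
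\end{equation}
\end{lem}

\begin{proof}
For $i\le i_0$, the term $f_i$ of \eqref{dyadic} lies in a ball of radius $C2^{-is}$ in a normed space of dimension at most $C2^{iD}$. Cover this ball to accuracy $2^{-i_0s}2^{i-i_0}$. The logarithm of the number of points needed is at most $C2^{iD}(1+i_0-i)$. Summing over $i$, we find a $CL^{-s}$-net $\mathcal N\subset\F$ for the supremum norm with $\log|\mathcal N|\le CL^D$.

Let $Q_p$ stand for $C_p$ or for $\Sigma_p$, whichever is visible. By Lemma \ref{lem:edge}(b), for $p,\tilde p\in\Pol_{\ell_0}$,
\[
\|Q_p\|\le\|p\|_\infty,\quad\|Q_p\|_F^2\le n\|p\|_2^2,\quad
\tr(Q_p\Sigma_{\tilde p})=\tr(\Sigma_p\Sigma_{\tilde p}),\quad\tr\Sigma_p^2\ge2^{-D}n\|p\|_2^2 .
\]
For a small constant $\tau\le1/(32R^2)$, define
\[
\Lambda_g(v)=v'Q_{p_g}v-\tfrac12\tr\Sigma_{p_g}^2,\qquad
q(g|v)=e^{\tau\Lambda_g(v)}\Big/\sum_{\tilde g\in\mathcal N}e^{\tau\Lambda_{\tilde g}(v)} .
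\]
The Hessian of $-\log q(g|v)$ is the sum of a covariance matrix and $2\tau\sum_{\tilde g}q(\tilde g|v)(Q_{p_{\tilde g}}-Q_{p_g})$. The second term has norm at most $8\tau R$, which proves \eqref{semiconvex}.

Choose $g_*\in\mathcal N$ with $\|f-g_*\|_\infty\le CL^{-s}$. For $g\in\mathcal N$ put $p=p_g-p_{g_*}$. Then
\[
\E_f(\Lambda_g-\Lambda_{g_*})=-\tfrac12\tr\Sigma_p^2+\tr(Q_p\Sigma_{f-p_{g_*}})
\le-2^{-D-1}n\|p\|_2^2+Cn\|p\|_2L^{-s}\le-2^{-D-2}n\|p\|_2^2+CL^D .
\]
If $Q$ is symmetric and $R\|Q\|\le1/4$, diagonalization gives $\log\E_f\exp(V'QV-\E_fV'QV)\le2R^2\|Q\|_F^2$. Apply this to $Q=\tau Q_p$, and fix $\tau$ so small that $2R^2\tau\le2^{-D-3}$. Since $\|p\|_2^2\ge\frac12\|f-g\|_2^2-CL^{-2s}$, we obtain
\[
\E_f\,q(g|V)\le\E_f\,e^{\tau(\Lambda_g-\Lambda_{g_*})}\le\exp\big(CL^D-cn\|f-g\|_2^2\big).
\]
Summation over $g\in\mathcal N$ proves \eqref{tail}.
\end{proof}

We shall use the Bakry--\'Emery theorem \cite[Corollaries 4.8.2 and 5.7.2]{BGL}. It states that if a probability measure $\nu$ on $\R^T$ has a smooth density $e^{-U}$ with $\nabla^2U\succeq\alpha\,\Id$, $\alpha>0$, then
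\begin{equation}\label{BE}
\mathrm{Cov}(\nu)\preceq\alpha^{-1}\Id,\qquad
\KL(\mu,\nu)\le\frac1{2\alpha}\int\Big|\nabla\log\frac{d\mu}{d\nu}\Big|^2d\mu
\end{equation}
for every probability measure $\mu$ with a smooth positive density.

\begin{lem}\label{lem:upper}
Suppose that for all $f,g\in\F$ there is a symmetric matrix $A$ such that $\Sigma_g^{-1}-\Sigma_f^{-1}-A$ is visible and
\[
\|A\|\le C\|f-g\|_\infty,\qquad\|A\|_F^2\le\zeta_1n\|f-g\|_2^2+\zeta_2 ,
\]
where $\zeta_1,\zeta_2\ge0$ do not depend on $f$ and $g$. Then $\mathcal R_T(S)\le C(\zeta_1L^D+\zeta_2+e^{-cn})$.
\end{lem}

\begin{proof}
Take the kernel $\mathcal K(\cdot\,|S)=\sum_gq(g|V)P_g(\cdot\,|S)$, which depends only on $S$. Fix $f\in\F$. Let $\mu_g$ be the law of $V$ given $\hat f=g$. Its density is proportional to $q(g|v)\exp(-\frac12v'\Sigma_f^{-1}v)$. By convexity of $\KL$,
\begin{equation}\label{conv}
\E_f\,\KL\big(P_f(\cdot\,|S),\mathcal K(\cdot\,|S)\big)\le\sum_{g\in\mathcal N}\PP(\hat f=g)\,\Delta_g,\qquad
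\Delta_g=\int\KL\big(P_f(\cdot\,|S),P_g(\cdot\,|S)\big)\,d\mu_g .
\end{equation}

Let $A$ be any symmetric matrix such that
\begin{equation}\label{admissible}
\Sigma_g^{-1}-\Sigma_f^{-1}-A\ \text{ is visible}\qquad\text{and}\qquad\Sigma_f^{-1}+A\succeq\frac3{4R}\Id .
\end{equation}
Let $\nu_g$ be the probability measure proportional to $e^{-v'Av/2}\mu_g(dv)$. Both $d\mu_g/dP_f$ and $d\nu_g/dP_g$ are positive functions of $S$. Hence $\mu_g(\cdot\,|S)=P_f(\cdot\,|S)$ and $\nu_g(\cdot\,|S)=P_g(\cdot\,|S)$, and the chain rule gives $\Delta_g\le\KL(\mu_g,\nu_g)$. By \eqref{semiconvex}, both $\mu_g$ and $\nu_g$ satisfy the hypothesis of \eqref{BE} with $\alpha=1/(2R)$. Also $\mu_g$ has mean zero, because its density is even. Therefore
\begin{equation}\label{key}
\Delta_g\le R\int|Av|^2\,\mu_g(dv)\le2R^2\|A\|_F^2 .
\end{equation}

The class $\F$ is compact in the supremum norm. So there is a constant $c_*>0$ such that, whenever $\|f-g\|_2\le c_*$, the matrix in the hypothesis has $\|A\|\le1/(4R)$. It then satisfies \eqref{admissible}. For all other $g$ we use $A=\Sigma_g^{-1}-\Sigma_f^{-1}$, which also satisfies \eqref{admissible} and has $\|A\|_F^2\le R^2n$. By \eqref{key}, the sum in \eqref{conv} is at most
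\[
C\Big(\zeta_1\,\E\,n\|\hat f-f\|_2^2+\zeta_2+n\,\PP(\|\hat f-f\|_2>c_*)\Big).
\]
The lemma follows from \eqref{tail} and $L^D=o(n)$.
\end{proof}

\subsubsection{The conditional law of the phases}

The following lemma shows that a weak interaction between angles cannot suppress the fluctuations of a quadratic form.

\begin{lem}\label{lem:var}
Let $(\phi_j)_{j\in N}$ have a density proportional to $e^{-H}$ on the torus, where $H$ is smooth, $|\partial_jH|\le1$ for all $j$, and $\|\nabla^2H\|\le1$. Let $u_j=(\cos\phi_j,\sin\phi_j)'$ and
\[
F=\sum_{j,k\in N}u_j'G_{jk}u_k+\sum_{j\in N}b_j'u_j ,
\]
where $G_{jk}=G_{kj}'$ are $2\times2$ matrices and $b_j\in\R^2$. Then $\Var F\ge c\sum_{j\ne k}\|G_{jk}\|_F^2$, with an absolute constant $c$.
\end{lem}

\begin{proof}
Let $\mathcal L=\sum_j(\partial_j^2-\partial_jH\,\partial_j)$. Integration by parts gives $\E|\nabla F|^2=-\E[(F-\E F)\mathcal LF]$ and the integrated Bochner formula $\E(\mathcal LF)^2=\E\|\nabla^2F\|_F^2+\E[\nabla F'\,\nabla^2H\,\nabla F]$. By the Cauchy--Schwarz inequality,
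\begin{equation}\label{bochner}
\big(\E|\nabla F|^2\big)^2\le\Var F\cdot\big(\E\|\nabla^2F\|_F^2+\E|\nabla F|^2\big).
\end{equation}
Given the other angles, $\phi_j$ has a density between $e^{-\pi}$ and $e^\pi$ with respect to the uniform law. As a function of $\phi_j$, $F$ is a trigonometric polynomial of degree at most two. Its first harmonic is $\alpha_j'u_j$, where $\alpha_j=b_j+2\sum_{k\ne j}G_{jk}u_k$. Parseval's identity yields
\begin{equation}\label{onesite}
\E(\partial_jF)^2\ge\tfrac12e^{-\pi}\,\E|\alpha_j|^2,\qquad\E(\partial_j^2F)^2\le4e^{2\pi}\,\E(\partial_jF)^2 .
\end{equation}

Suppose first that all $G_{jk}$ vanish. Then $\nabla^2F$ is diagonal, and \eqref{bochner} and \eqref{onesite} give $\Var(\sum_jb_j'u_j)\ge c\sum_j|b_j|^2$.

In the general case, apply this bound to the two coordinates of $\alpha_j$. We get $\E|\alpha_j|^2\ge c\sum_{k\ne j}\|G_{jk}\|_F^2$, and hence $\E|\nabla F|^2\ge c\sum_{j\ne k}\|G_{jk}\|_F^2$. For $j\ne k$ we have $|\partial_j\partial_kF|\le2\|G_{jk}\|_F$. Together with \eqref{onesite}, this shows that $\E\|\nabla^2F\|_F^2\le C\,\E|\nabla F|^2$. Now \eqref{bochner} gives $\Var F\ge c\,\E|\nabla F|^2$, and the lemma follows.
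\end{proof}

We now construct the prior. Lemmas \ref{lem:family}--\ref{lem:lower} hold for every $s>0$ and do not require $m\ge L$. With small constants $c_0\le1/8$ and $c_1\le4^{-D-s}$, to be fixed below, put
\[
\ell=\lfloor\min(L,c_0m)\rfloor,\qquad K=\ell^D,\qquad\varepsilon=\ell/m,\qquad a=c_1\sqrt{K/n},\qquad\kappa_*=\varepsilon K .
\]
Then $K\to\infty$ and $a\le c_1L^{-s}\le c_1\ell^{-s}$. Since $m\le n^{1/D}$ and $D\ge2$,
\begin{equation}\label{room}
\frac K{\varepsilon n}=\frac{\ell^{D-1}m}n\le\Big(\frac{L^D}n\Big)^{(D-1)/D}\to0 .
\end{equation}

Consider arrays of signs $\theta=(\theta_b)$ indexed by $b\in(\Z/\ell\Z)^D$, with $\theta_{-b}=\theta_b$. They have at least $K/2$ free coordinates. By the Varshamov--Gilbert bound \cite[Lemma 2.9]{Ts}, there is a set $\Theta$ of such arrays with $|\Theta|\ge2^{K/16}$, any two of which differ in at least $K/16$ places. Let $\psi\ge0$ be the Fej\'er kernel with $\gamma_\psi(k)=\prod_i(1-|k_i|/(4\ell))_+$, and define
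\[
h_\theta(\lambda)=\frac aK\sum_b\theta_b\,\psi(\lambda-2\pi b/\ell),\qquad f_\theta=1+h_\theta .
\]
Then $h_\theta\in\Pol_{4\ell}$ and $\|h_\theta\|_\infty\le a\sum_{k\in\ell\Z^D}\gamma_\psi(k)=4^Da\le(4\ell)^{-s}$. Hence $1/2\le f_\theta\le2$ and $f_\theta\in\F$. We write $P_\theta$ for $P_{f_\theta}$. For a matrix $A$ and $j,k\in N$, let $A^{jk}$ be the corresponding $2\times2$ block of $A$ in the real Fourier basis.

\begin{lem}\label{lem:family}
The constant $c_0$ can be chosen so that, for all distinct $\theta,\vartheta\in\Theta$, the matrix $A=A_{f_\theta,f_\vartheta}$ satisfies
\[
\sum_{j,k\in N,\ j\ne k}\|A^{jk}\|_F^2\ge c\,\varepsilon na^2 .
\]
\end{lem}

\begin{proof}
Put $f=f_\theta$, $g=f_\vartheta$ and $h=f-g$. Then
\[
\gamma_h(k)=\frac aK\,\gamma_\psi(k)\sum_b(\theta_b-\vartheta_b)e^{2\pi\ii k'b/\ell}.
\]
The lags $k\in[\ell,2\ell)^D$ form a complete system of residues modulo $\ell$. They satisfy $\gamma_\psi(k)\ge2^{-D}$ and $1-\omega_k\ge\varepsilon$. Since $4\ell\le m/2$, Lemma \ref{lem:edge}(b) and Parseval's identity give
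\[
\|E_h\|_F^2\ge\varepsilon n\,4^{-D}\,\frac{a^2}K\sum_b(\theta_b-\vartheta_b)^2\ge4^{-D-1}\varepsilon na^2 .
\]
In the real Fourier basis, at most $Cn$ entries lie outside the blocks with $j,k\in N$, $j\ne k$. By Lemma \ref{lem:edge}(a), they contribute at most $C\varepsilon^2na^2$ to $\|E_h\|_F^2$, where $C$ depends only on $D$. As $\varepsilon\le c_0$, a small $c_0$ makes the assertion true with $E_h$ in place of $A$.

It remains to compare $A$ with $-E_h$. We have $E_f=E_{h_\theta}$ and $E_g=E_{h_\vartheta}$. So Lemma \ref{lem:edge}(a) bounds the Frobenius norms of $E_h$, $B_f$ and $B_g$ by $C(\varepsilon na^2)^{1/2}$. The operator norms of $C_h$, $\Sigma_f^{-1}-\Id$ and $\Sigma_g^{-1}-\Id$ are at most $Ca$. By \eqref{Aid}, $\|A+E_h\|_F\le Ca\,(\varepsilon na^2)^{1/2}$, which is negligible because $a\to0$.
\end{proof}

\begin{lem}\label{lem:aff}
For each fixed $c_1$ there is an event $\mathcal G$, determined by $I$, such that $\min_{\theta\in\Theta}P_\theta(\mathcal G)\to1$ and, on $\mathcal G$,
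\[
\rho\big(P_\theta(\cdot\,|I),P_\vartheta(\cdot\,|I)\big)\le\exp(-c\,\varepsilon na^2)\qquad\text{for all distinct }\theta,\vartheta\in\Theta .
\]
\end{lem}

\begin{proof}
\emph{The event.} Fix distinct $\theta,\vartheta$ and let $A=A_{f_\theta,f_\vartheta}$. For $j\in N$ put $W_j=\sum_{k\in N\setminus\{j\}}\|A^{jk}\|_F^2$, and let $W=\sum_jW_j$. Then $W\ge c\varepsilon na^2$ by Lemma \ref{lem:family}, and $W_j\le2\|A\|^2\le Ca^2$.

Under any law in our family, $z_j$ is normal given the other coordinates, with covariance at least $\frac12\Id$. Its conditional density is at most $1/\pi$. So the indicator $\chi_j$ of $\{r_j<1/4\}$ has conditional mean at most $1/16$. With $x=1/\max_jW_j$, successive conditioning gives $\E\exp(x\sum_jW_j\chi_j)\le\exp(xW/8)$. Therefore
\[
\PP\Big(\sum_jW_j\chi_j>W/4\Big)\le e^{-xW/8}\le e^{-c\varepsilon n}.
\]
Let $\mathcal G$ be the event that $\sum_jW_j\chi_j\le W/4$ for every pair $\theta\ne\vartheta$, and that $r_j\le\log n$ for all $j\in N\cup M$. There are at most $4^K$ pairs. By \eqref{room} and the normal tail bound, $\mathcal G$ has probability tending to one, uniformly over the family. On $\mathcal G$, for every pair,
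\begin{equation}\label{weighted}
\sum_{j\ne k}r_j^2r_k^2\|A^{jk}\|_F^2\ge4^{-4}\Big(W-2\sum_jW_j\chi_j\Big)\ge c\,\varepsilon na^2 .
\end{equation}

\emph{Weak interaction.} Let $\|\cdot\|_\star$ be the maximal absolute row sum in the real Fourier basis. This norm is submultiplicative. Put $\mathcal D(\lambda)=\sum_{t\in T}e^{\ii t'\lambda}$. The entries of $\Sigma_h$ in the complex Fourier basis are
\[
\frac1n\int h(\lambda)\,\mathcal D(\lambda-\lambda_j)\,\overline{\mathcal D(\lambda-\lambda_k)}\,d\lambda .
\]
The usual bounds for the Dirichlet kernel, applied in each coordinate, give $\int|\mathcal D|\le C(\log n)^D$ and $\sum_{k\in T}|\mathcal D(\lambda-\lambda_k)|\le Cn(\log n)^D$. Passing to the real basis changes row sums by a bounded factor. Hence $\|\Sigma_h\|_\star\le C\|h\|_\infty(\log n)^{2D}$, and clearly $\|C_h\|_\star\le\|h\|_\infty$. Since $a\le n^{-s/(2s+D)}$, the Neumann series for $(\Id+\Sigma_{h_\theta})^{-1}$ and $(\Id+C_{h_\theta})^{-1}$ give
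\[
\|B_{f_\theta}\|_\star\le Ca(\log n)^{2D}.
\]

Fix a value of $I$ in $\mathcal G$ and fix the signs $\sigma=(\sigma_j)_{j\in M}$. The form $V'C_{f_\theta}^{-1}V$ depends only on $I$. So, in polar coordinates, the conditional density of the phases under $P_\theta$ is proportional to $e^{-H_\theta}$, where $H_\theta=\frac12V'B_{f_\theta}V$. Differentiation with respect to the phases gives
\[
|\partial_jH_\theta|+\sum_{k\in N}|\partial_j\partial_kH_\theta|\le C\,\|B_{f_\theta}\|_\star\max_kr_k^2\le Ca(\log n)^{2D+2}\to0 .
\]
Thus every convex combination of $H_\theta$ and $H_\vartheta$ satisfies the hypothesis of Lemma \ref{lem:var}.

\emph{The affinity.} For $0\le x\le1$ let $\Psi(x)=\log\int\exp\{-(1-x)H_\theta-xH_\vartheta\}\,d\phi$. Then $\Psi''(x)$ is the variance of $H_\vartheta-H_\theta=\frac12V'AV$ under the interpolating law. Lemma \ref{lem:var}, with $G_{jk}=\frac12r_jr_kA^{jk}$, and \eqref{weighted} show that $\Psi''\ge c\varepsilon na^2$. Consequently
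\[
\rho\big(P_\theta(\cdot\,|I,\sigma),P_\vartheta(\cdot\,|I,\sigma)\big)
=\exp\big\{\Psi(\tfrac12)-\tfrac12\Psi(0)-\tfrac12\Psi(1)\big\}\le\exp(-c\,\varepsilon na^2/8).
\]
The affinity given $I$ is the sum over $\sigma$ of these affinities, with weights $\{P_\theta(\sigma|I)P_\vartheta(\sigma|I)\}^{1/2}$. The weights add up to at most one, so the lemma follows.
\end{proof}

\begin{lem}\label{lem:lower}
Under Assumptions \ref{a1}--\ref{a3},
\[
\mathcal J_T(I)\ge c\,\kappa_*,\qquad\min\{\beta_T(I),\eta_T(I)\}\ge1-e^{-c\kappa_*}-o(1).
\]
\end{lem}

\begin{proof}
Draw $\theta$ from the uniform prior $\pi$ on $\Theta$. We first show that the posterior gives little mass to the true value. Let $\E_1$ refer to white noise, $f\equiv1$, and let $Z_\vartheta$ be the density of $P_\vartheta$ with respect to white noise. Then $\E_1Z_\vartheta^2=\det(\Id-\Sigma_{h_\vartheta}^2)^{-1/2}\le e^{Cna^2}$. Hence
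\[
\E\,\pi(\theta|I)\le\E\max_\vartheta\pi(\vartheta|V)=\frac{\E_1\max_\vartheta Z_\vartheta}{|\Theta|}
\le\frac{(\sum_\vartheta\E_1Z_\vartheta^2)^{1/2}}{|\Theta|}\le2^{-K/32}e^{Cc_1^2K}.
\]
Fix $c_1$ so small that this is at most $2^{-K/64}$. Then $\pi(\theta|I)\le2^{-K/128}$ with probability tending to one.

Define
\[
\bar\rho=\sum_{\vartheta\in\Theta}\pi(\vartheta|I)\,\rho\big(P_\theta(\cdot\,|I),P_\vartheta(\cdot\,|I)\big)\le1 .
\]
We have $\varepsilon na^2=c_1^2\kappa_*$ and $\kappa_*\le K$. Take $x=c\kappa_*$ with $c$ small. By Lemma \ref{lem:aff}, with probability tending to one, all affinities with $\vartheta\ne\theta$ are at most $e^{-x}$, and also $\pi(\theta|I)\le\frac12e^{-x}$. On this event
\begin{equation}\label{rhobar}
\bar\rho\le e^{-x}+\pi(\theta|I)(1-e^{-x})\le e^{-x}(1+x/2)\le e^{-x/2}.
\end{equation}

Let $\mathsf p_\vartheta>0$ be the density of $P_\vartheta(\cdot\,|I)$ with respect to uniform phases and signs. Put $\bar{\mathsf p}=\sum_\vartheta\pi(\vartheta|I)\mathsf p_\vartheta$ and $\tilde{\mathsf p}=\sum_\vartheta\pi(\vartheta|I)\sqrt{\mathsf p_\vartheta}$. Following \cite{HO}, write
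\[
\log\frac{\mathsf p_\theta}{\bar{\mathsf p}}
=-\log\frac{\tilde{\mathsf p}}{\sqrt{\mathsf p_\theta}}-\log\frac{\bar{\mathsf p}}{\tilde{\mathsf p}\sqrt{\mathsf p_\theta}} .
\]
The first ratio on the right has conditional mean $\bar\rho$ given $(\theta,I)$. The second has conditional mean one given $I$. By \eqref{bayes}, Jensen's inequality and \eqref{rhobar},
\[
\mathcal J_T(I)\ge\E\log(\mathsf p_\theta/\bar{\mathsf p})\ge-\E\log\bar\rho\ge(1-o(1))\,x/2 .
\]

Finally, let $\mathcal K$ be any kernel, and let $\mathsf k$ be the density of the absolutely continuous part of $\mathcal K(\cdot\,|I)$. By the Cauchy--Schwarz inequality,
\[
1-\E\,\TV\big(P_\theta(\cdot\,|I),\mathcal K(\cdot\,|I)\big)\le\E\int\tilde{\mathsf p}\sqrt{\mathsf k}
\le\Big(\E\int\tilde{\mathsf p}^2\Big)^{1/2}=(\E\bar\rho)^{1/2}\le e^{-x/4}+o(1).
\]
This proves the bound for $\eta_T(I)$. The bound for $\beta_T(I)$ follows from \eqref{bayes} on taking $\mathcal K=\bar P(\cdot\,|I)$.
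\end{proof}

\begin{proof}[Proof of Theorem \ref{thm1}]
For $S=I$, every $C_h$ is visible. So \eqref{visible} holds, and $\Sigma_g^{-1}-\Sigma_f^{-1}-A_{f,g}=C_{1/g-1/f}$ is visible. By Lemma \ref{lem:A}, Lemma \ref{lem:upper} applies with $\zeta_1=CL/m$ and $\zeta_2=C\kappa_T$. Since $\kappa_T\ge1/n$, it gives $\mathcal R_T(I)\le C\kappa_T$. When $m\ge L$ we have $\ell\ge cL$, so that $\kappa_*\ge c\kappa_T$. Lemma \ref{lem:lower} and \eqref{order} complete the proof.
\end{proof}

\subsection{Proof of Theorem \ref{thm2}}

\begin{proof}[Proof of Theorem \ref{thm2}]
Suppose that $\kappa_T\to0$. Then $m\ge L$ eventually. Also $\kappa_T\ge n^{(D+1)/(2s+D)-1/D}$, so $s>D^2/2$. Theorem \ref{thm1} and \eqref{order} show that all four quantities tend to zero.

In general $\kappa_*\ge c\min(\kappa_T,m^D)$. If $\kappa_T$ does not tend to zero, then $\kappa_*$ is bounded away from zero along a subsequence. By Lemma \ref{lem:lower} and \eqref{order}, so are all four quantities. This proves (a). If $\kappa_T\to\infty$, then $\kappa_*\to\infty$, and Lemma \ref{lem:lower} gives (b).
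\end{proof}

\subsection{Proof of Theorem \ref{thm3}}

\begin{proof}[Proof of Theorem \ref{thm3}]
Let $p\in\Pol_w$. The form $V'\Sigma_pV=n\int p(\lambda)I(\lambda)\,d\lambda$ is a function of $\Gamma_w$. The integrand has degree less than $d_i+w$ in the $i$th variable, so the integral equals the average over the padded grid. Thus $\Sigma_p$ is visible for both statistics, and \eqref{visible} holds because $w\ge\ell_0$.

We claim that for $f\in\F$ and every real even continuous $h$,
\begin{equation}\label{product}
\|\Sigma_{fh}-\Sigma_f\Sigma_h\|_F\le C(n/m)^{1/2}\|h\|_2 .
\end{equation}
Let $\mathcal M_h$ be convolution with $\gamma_h$ on $\ell^2(\Z^D)$, and let $\Pi_U$ be the coordinate projection on $U\subset\Z^D$. We have $\|\mathcal M_h\|=\|h\|_\infty$, and each row and column of $\mathcal M_h$ has length $\|h\|_2$. For the term $f_i$ of \eqref{dyadic},
\[
\Sigma_{f_ih}-\Sigma_{f_i}\Sigma_h=\Pi_T\mathcal M_{f_i}\Pi_U\mathcal M_h\Pi_T ,
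\]
where $U$ is the set of points outside $T$ within distance $2^i$ of $T$ in the maximum norm. The Frobenius norm of this matrix is at most $\|f_i\|_\infty\min(|U|,n)^{1/2}\|h\|_2$. Moreover $\min(|U|,n)\le C2^in/m$, as one sees by treating $2^i\le m$ and $2^i>m$ separately. Summing over $i$ proves \eqref{product}, since $s>1/2$.

Now let $f,g\in\F$ and $h=1/g-1/f$, so that $fhg=f-g$. Then
\[
\Sigma_g^{-1}-\Sigma_f^{-1}-\Sigma_h
=\Sigma_f^{-1}\big\{(\Sigma_{fhg}-\Sigma_f\Sigma_{hg})+\Sigma_f(\Sigma_{hg}-\Sigma_h\Sigma_g)\big\}\Sigma_g^{-1}.
\]
By \eqref{product} and its transpose, this matrix has Frobenius norm at most $C(n/m)^{1/2}\|f-g\|_2$.

Let $p\in\Pol_w$ be a best uniform approximation to $h$. The reciprocals of the members of $\F$ lie in a H\"older--Zygmund ball of order $s$, so $\|h-p\|_\infty\le Cw^{-s}$. Also $\|p\|_\infty\le2\|h\|_\infty$. Hence $A=\Sigma_g^{-1}-\Sigma_f^{-1}-\Sigma_p$ satisfies
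\[
\|A\|\le C\|f-g\|_\infty,\qquad\|A\|_F^2\le\frac Cm\,n\|f-g\|_2^2+Cnw^{-2s}.
\]
Lemma \ref{lem:upper} applies with $\zeta_1=C/m$ and $\zeta_2=Cnw^{-2s}$. As $L^D/m=\kappa_T/L\ge1/n$, the theorem follows.
\end{proof}

\end{document}
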